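# Estimating a Population of Distributions with Discrepancy-Optimal Sample Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data sets consist of $m$ groups, each with $n$ samples from its own unknown distribution. We ask how small the groups can be if the goal is to recover the population from which these distributions were drawn. Distributions are compared on a class $\mathcal F$ of sets, and populations in the induced Wasserstein distance. For a single set, the best error with unlimited groups is known to be of order $1/n$. For a general VC class, the available upper bound was the $1/\sqrt n$ of uniform convergence. This work determines the answer for every VC class: up to logarithmic factors, the best error is $\mathrm{disc}(n)/n$, where $\mathrm{disc}$ is the combinatorial discrepancy of $\mathcal F$. Hence $\tilde\Theta(1/\varepsilon)$ samples per group are necessary and sufficient for boxes, and $\tilde\Theta(\varepsilon^{-2k/(k+1)})$ for halfspaces in $\mathbb R^k$. For halfspaces, the logarithm of the number of groups we use is also nearly optimal.

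## 1 Introduction

Grouped data appear throughout machine learning. Documents contribute words, users contribute ratings, and a randomized model contributes several outputs for each test input. Each group has its own distribution, and the object of interest is often the *population* of these distributions. The usual approach estimates every group accurately, which takes about $1/\varepsilon^2$ samples per group.

Seferis, Kollias and Cheng [17] examined this cost for randomized smoothing, where each of $m$ inputs is perturbed $n$ times. They view the effect of a finite $n$ as an average over the distribution of the per-input success probability. They find that this average has a predictable form, of order $1/\sqrt n$, and propose extrapolating from few samples to many. We build on their idea that the loss is systematic: a systematic loss can be cancelled in the population average, even if no single group is estimated well.

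In this paper, we determine how much of the loss can be cancelled when each group carries a whole distribution, observed through a class $\mathcal F$ of VC dimension $d$. Let $\omega(n)$ be the largest Wasserstein distance between two populations that groups of size $n$ cannot distinguish. We prove

$$
\frac{c}{\sqrt d\,\log^{3/2} n}\cdot\frac{\mathrm{disc}(n)}{n}\;\le\;\omega(n)\;\le\;C\,d\log^2 n\cdot\frac{\mathrm{disc}(n)}{n}. \tag{1}
$$

The ratio $\mathrm{disc}(n)/n$ is familiar as the quantity that governs the best *hand-picked* $n$-point summary of a known distribution [13]. At the level of the population, random samples achieve the same rate.

Our contributions are as follows:

- A characterization of the necessary and sufficient group size for every VC class, up to logarithmic factors (Thm. 4.7).
- A learner that attains this bound. It combines a nearly unbiased estimator for Gaussian-smoothed functions with a matrix factorization learned separately in each group (Thms. 4.3 and 4.4).
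- A lower bound on the number of groups, which shows that for halfspaces the smaller groups cost only polylogarithmic factors in $\log m$ (Cor. 5.1).

## 2 Related Work

Rabani, Schulman and Swamy [16] call the group size the *aperture*, and determine it for mixtures with finitely many components. For arbitrary populations of coins, Tian, Kong and Valiant [19] show that the error with sufficiently many groups is $\Theta(1/n)$. Vinayak et al. [20] extend this to fewer groups.

The closest work to ours is that of Li, Rabani, Schulman and Swamy [11]. They learn arbitrary populations of discrete distributions in transportation distance over the $\ell_1$ and $\ell_2$ norms. Their apertures grow with the dimension of the subspace that supports the population. We pose the aperture question for the norm of an arbitrary VC class, with no restriction on the population and no dependence on the size of the domain. To our knowledge, the only general bounds in this setting were $c/n\le\omega(n)\le C\sqrt{d/n}$, from [19] and uniform convergence. The exponent was thus unknown even for halfplanes.

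Several of our tools are borrowed. Lemma 4.1 is a classical counterpart of the Fourier method in quantum gradient and mean estimation [6, 9], combined with the Poisson product estimator [3]. Adding Gaussian noise inside a matrix factorization, and proving lower bounds by volume, are standard in differential privacy [8, 14]. Lemma 4.2 uses multiplicative weights, and is related in spirit to online matrix factorization [15]. The link between factorization and discrepancy is due to Matoušek, Nikolov and Talwar [12].

## 3 Preliminaries: Populations and Discrepancy

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a set $\mathcal X$, at least one of them non-constant. Let $d\ge1$ bound its VC dimension, so that $\mathcal F$ has at most $(n+1)^d$ patterns on $n$ points. We write $Pf=\mathbb E_{x\sim P}f(x)$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $n\ge2$.

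A *population* $Q$ is a Borel probability measure on the set of distributions over a finite set $Y\subseteq\mathcal X$. Finiteness avoids questions of measurability, and the bounds in (1) do not depend on $|Y|$. A *group* is obtained by drawing $P\sim Q$ and then $n$ independent points from $P$. Its law is $Q^{(n)}=\int P^{\otimes n}\,dQ(P)$. Define

$$
\rho(P,P')=\sup_{f\in\mathcal F}|Pf-P'f|,\qquad W(Q,Q')=\inf\mathbb E\,\rho(P,P'),
$$

where the infimum is over couplings of $Q$ and $Q'$. The quantity we study is

$$
\omega(n)=\sup\{W(Q,Q') : Q^{(n)}=Q'^{(n)}\}.
$$

However many groups it sees, every learner has worst-case expected error at least $\omega(n)/2$.

For a finite $Y$, let $A_Y$ be the matrix whose rows are the patterns of $\mathcal F$ on $Y$. For a real matrix $A$ we use three standard parameters:

- $\mathrm{herdisc}(A)$ is the maximum, over column submatrices $A'$, of $\min_{s}\|A's\|_\infty$, where $s$ ranges over sign vectors.
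- $\mathrm{detlb}(A)$ is the maximum of $|\det B|^{1/j}$ over all $j$ and all $j\times j$ submatrices $B$.
- $\gamma_2(A)$ is the least $\gamma$ such that $A=UV$, where the rows of $U$ have norm at most $\gamma$ and the columns of $V$ have norm at most $1$. It is a norm, and does not increase when rows or columns are deleted or repeated.

If $A$ has $a$ rows and $b$ columns, then

$$
\mathrm{detlb}(A)\le2\,\mathrm{herdisc}(A),\qquad \mathrm{herdisc}(A)\le C\sqrt{\log 2a}\;\gamma_2(A), \tag{2}
$$

$$
\mathrm{detlb}(A)\le\gamma_2(A)\le C\log(2b)\,\mathrm{detlb}(A). \tag{3}
$$

The first inequality is from [10]. The others are in [12], the second by way of Banaszczyk's theorem.

Set $\mathrm{disc}(n)=\max_{|Y|\le n}\mathrm{herdisc}(A_Y)$ and $\gamma(n)=\max_{|Y|\le n}\gamma_2(A_Y)$. Both are at least $1$. By (2) and (3),

$$
\frac{c\,\mathrm{disc}(n)}{\sqrt{d\log 2n}}\le\gamma(n)\le C\log(2n)\,\mathrm{disc}(n). \tag{4}
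$$

## 4 Reducing the Group Size

### 4.1 The General Approach

By duality, controlling $W$ amounts to estimating population averages of Lipschitz functions of $(Pf)_{f\in\mathcal F}$. Variance can be removed by using more groups, so we need a statistic of one group with small *bias*.

The first lemma provides such a statistic for Gaussian-smoothed functions of a mean vector. Below, $Z$ is a standard Gaussian vector.

**Lemma 4.1.** *Let $\sigma=\sqrt{128\ln n}/n$. Let $\varphi:Y\to\mathbb R^L$ satisfy $|\varphi(x)|\le1$, and let $\Psi:\mathbb R^L\to[0,1]$ be measurable. There is a function $T:Y^{2n}\to[-e^n,e^n]$ such that, for every distribution $P$ on $Y$,*

$$
\big|\mathbb E_{P^{\otimes2n}}T-\mathbb E\,\Psi(P\varphi+\sigma Z)\big|\le3/n .
$$

*Proof.* Let $\psi$ be the square root of the density of $N(0,\sigma^2I)$, and let $\hat\psi$ be its unitary Fourier transform. Then $\hat\psi^2$ is the density of $\nu=N(0,s^2I)$, where $s=1/(2\sigma)$.

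For $a\in L^2(\nu)$, let $Ua$ be the inverse Fourier transform of $a\hat\psi$. By Plancherel's theorem, $U$ is an isometry from $L^2(\nu)$ to $L^2(\mathbb R^L)$. Hence the form

$$
[a,b]=\int\Psi(u)\,Ua(u)\,\overline{Ub(u)}\,du
$$

satisfies $|[a,b]|\le\|a\|\|b\|$, with norms taken in $L^2(\nu)$.

Put $\mu=P\varphi$ and $e_\mu(\xi)=e^{-i\langle\xi,\mu\rangle}$. Since $Ue_\mu=\psi(\cdot-\mu)$, we have

$$
[e_\mu,e_\mu]=\mathbb E\,\Psi(\mu+\sigma Z).
$$

We now estimate $e_\mu$. Let $\lambda=n/8$, and let $\tau_\xi(x)$ be $\langle\xi,\varphi(x)\rangle$ clipped to $[-\lambda,\lambda]$. For a sample $S=(x_1,\dots,x_n)$, define

$$
A_S(\xi)=\sum_{j=0}^n\frac{e^{-\lambda}\lambda^j}{j!}\prod_{l=1}^j\Big(1-\frac{i\,\tau_\xi(x_l)}{\lambda}\Big).
$$

Each factor has modulus at most $\sqrt2$, so $|A_S|\le e^{(\sqrt2-1)\lambda}\le e^{n/2}$. By independence,

$$
a(\xi):=\mathbb E A_S(\xi)=e^{-\lambda}\sum_{j=0}^n\frac{(\lambda-iP\tau_\xi)^j}{j!}.
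$$

There are two errors to bound.

*Truncation.* The full series equals $e^{-iP\tau_\xi}$. Its tail is at most
$$\sum_{j>n}(\sqrt2\,e\lambda/j)^j\le2^{-n}\le\frac1{2n}.$$

*Clipping.* We have $|e^{-iP\tau_\xi}-e_\mu(\xi)|\le P(|\langle\xi,\varphi\rangle|-\lambda)_+$. For each $x$, the variable $\langle\xi,\varphi(x)\rangle$ is centered Gaussian with variance at most $s^2$. Therefore

$$
\mathbb E_\nu\big(|\langle\xi,\varphi(x)\rangle|-\lambda\big)_+^2\le\int_0^\infty2u\,e^{-(\lambda+u)^2/(2s^2)}\,du\le2s^2e^{-\lambda^2/(2s^2)}=2s^2n^{-4}.
$$

As $s\le n/16$, Minkowski's inequality bounds the clipping error by $1/(2n)$ in $L^2(\nu)$.

Together these give $\|a-e_\mu\|\le1/n$. Split the $2n$ points into halves $S,S'$ and set $T=\mathrm{Re}\,[A_S,A_{S'}]$. Then $|T|\le e^n$ and $\mathbb ET=[a,a]$. Finally,

$$
|[a,a]-[e_\mu,e_\mu]|\le\|a-e_\mu\|\,(\|a\|+1)\le3/n. \qquad\square
$$

**(Remark)** The empirical mean of $\varphi$ fluctuates at scale $n^{-1/2}$, while Lemma 4.1 resolves scale $n^{-1}\sqrt{\log n}$ in any dimension. The price is the large range of $T$, which is paid for with more groups.

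To apply Lemma 4.1, we need to express each $Pf$ as a linear function of a mean $P\varphi$. The definition of $\gamma(n)$ supplies such a factorization on any $n$ points. On the whole domain, however, every factorization may have a far larger norm. The next lemma learns a factorization that nearly holds on fresh points from $P$.

**Lemma 4.2.** *Let $G\subseteq\mathcal F$ have $N$ elements, and let $\gamma=\gamma(n)$. From $n$ independent samples of an unknown $P$ on $Y$, one can construct vectors $a_g$, for $g\in G$, and a map $\varphi$ on $Y$ such that $|a_g|\le3\gamma$ and $|\varphi(x)|\le1$ for all $x$. The residuals $r_g=g-\langle a_g,\varphi\rangle$ satisfy $|r_g|\le4\gamma$ and*

$$
\mathbb E\max_{g\in G}Pr_g^2\le\frac{64\gamma^2\ln(2N)}{n}.
$$

*Proof.* Write $v_x=(g(x))_{g\in G}$. Call a symmetric $N\times N$ matrix $M$ *feasible* for a set of points if

$$
M\succeq I,\qquad M_{gg}\le2\gamma^2\ \text{ for all } g,\qquad v_x^\top M^{-1}v_x\le1\ \text{ for every point } x\text{ of the set}.
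$$

Feasible matrices form a compact set. For at most $n$ points this set is nonempty. Indeed, write $v_x=Uu_x$, where $|u_x|\le1$ and the rows of $U$ have norm at most $\gamma$. Then $M=I+UU^\top$ is feasible, because $v_xv_x^\top\preceq M$.

**[Step 1: construction]** We process the samples $x_1,\dots,x_n$ in order and maintain weights $q_t$ on $G$, starting from $q_0\equiv1$. The *cost* of $M$ at time $t$ is $\sum_gq_t(g)M_{gg}$. Let $M_t$ be a cheapest matrix feasible for $x_1,\dots,x_t$, with cost $V_t$.

For $t<n$ and any $x\in Y$, let $M^x$ be a cheapest matrix at time $t$ that is feasible for $x_1,\dots,x_t,x$. Denote its cost by $V_t^x$. Put

$$
S=M^x+M_t,\qquad D=M^x-M_t,\qquad y=S^{-1}v_x,
$$

$$
\varphi_t(x)=M_t^{1/2}y,\qquad R_t(x)=v_x-2M_t^{1/2}\varphi_t(x)=Dy .
$$

We have $y^\top Sy=v_x^\top S^{-1}v_x\le1$, so $|\varphi_t(x)|\le1$. The rows of $2M_t^{1/2}$ have norm at most $2\sqrt2\gamma\le3\gamma$. Hence every coordinate of the residual satisfies $|R_{t,g}(x)|\le4\gamma$.

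With $\eta=1/(16\gamma^2)$, update

$$
q_{t+1}(g)=q_t(g)\big(1+\eta R_{t,g}(x_{t+1})^2\big).
$$

**[Step 2: a large residual raises the cost]** Consider the harmonic mean

$$
H=2\big(M_t^{-1}+(M^x)^{-1}\big)^{-1}=\tfrac12\big(S-DS^{-1}D\big).
$$

It is feasible for $x_1,\dots,x_t$. The first and third constraints are preserved by averaging inverses, and the second follows from $H\preceq S/2$. The cost of $H$ is therefore at least $V_t$, which rearranges to

$$
\sum_gq_t(g)\,(DS^{-1}D)_{gg}\le V_t^x-V_t .
$$

By Cauchy–Schwarz, $R_{t,g}(x)^2\le(DS^{-1}D)_{gg}\;y^\top Sy\le(DS^{-1}D)_{gg}$. Also $V_{t+1}\ge V_t^{x_{t+1}}$, since the weights only grow. Thus

$$
\|q_{t+1}\|_1-\|q_t\|_1\le\eta\,(V_{t+1}-V_t).
$$

Summing over $t$ and using $V_n\le2\gamma^2\|q_n\|_1$ gives $\|q_n\|_1\le N+\|q_n\|_1/8$. Hence $q_n(g)\le2N$ for every $g$ and every sample sequence.

**[Step 3: fresh points]** Let $p_{t,g}=\eta PR_{t,g}^2$, which depends only on $x_1,\dots,x_t$. Since $1/(1+u)\le1-u/2$ on $[0,1]$,

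$$
\mathbb E\big[q_t(g)/q_{t+1}(g)\,\big|\,x_1,\dots,x_t\big]\le e^{-p_{t,g}/2}.
$$

It follows that $\mathbb E\big[\exp(\tfrac12\sum_{t<n}p_{t,g})/q_n(g)\big]\le1$. By Step 2, $\mathbb E\exp(\tfrac12\sum_{t<n}p_{t,g})\le2N$. Summing over $g$ and applying Jensen's inequality,

$$
\mathbb E\max_g\sum_{t<n}p_{t,g}\le2\ln(2N^2)\le4\ln(2N).
$$

Let $\varphi$ be the concatenation of the maps $\varphi_t/\sqrt n$ for $t<n$. Let $a_g$ be the concatenation of the $g$-th rows of $2M_t^{1/2}/\sqrt n$. The norm bounds of Step 1 carry over, and $r_g=\frac1n\sum_{t<n}R_{t,g}$. By convexity, $Pr_g^2\le\frac1{\eta n}\sum_{t<n}p_{t,g}$, which gives the claim. $\square$

### 4.2 The Impact of Group Size on a Population Average

Fix $Y$ and identify functions that agree on it, so that $\mathcal F$ is finite. Let $\Phi:\mathbb R^{\mathcal F}\to[0,1]$ be $1$-Lipschitz in the maximum norm, and abbreviate $\Phi(P)=\Phi((Pf)_f)$. Algo. 1 combines the two lemmas.

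> **Algorithm 1: A low-bias statistic of one group**
>
> **Input:** $\Phi$ and a group of $5n$ points, split into $S_1,S_2,S_3$ of size $n$ and $S_4$ of size $2n$.
>
> 1. Form $G\subseteq\mathcal F$ with one function for each pattern on $S_1$. Let $\pi f\in G$ agree with $f$ on $S_1$.
> 2. Apply Lemma 4.2 to $G$ and $S_2$, obtaining $a_g$, $\varphi$ and $r_g$.
> 3. Let $\hat r_g$ be the average of $r_g$ over $S_3$.
> 4. Define $\Psi(u)=\Phi\big((\langle a_{\pi f},u\rangle+\hat r_{\pi f})_f\big)$.
> 5. Return the statistic $T$ of Lemma 4.1 for $\varphi$ and $\Psi$, evaluated on $S_4$.

**Theorem 4.3.** *The output of Algo. 1 satisfies $|T|\le e^n$ and, for every $P$ on $Y$,*

$$
|\mathbb E\,T-\Phi(P)|\le C\,d\log n\cdot\frac{\gamma(n)}{n}.
$$

Averaging $T$ over $n^2e^{2n}$ groups therefore estimates $\mathbb E_{P\sim Q}\Phi(P)$ to this accuracy, whatever the size of $Y$.

*Proof.* Let $\gamma=\gamma(n)$ and $N=|G|\le(n+1)^d$. Condition on $S_1,S_2,S_3$. By Lemma 4.1, the mean of $T$ is within $3/n$ of $\mathbb E_Z\Psi(P\varphi+\sigma Z)$. At $u=P\varphi+\sigma Z$, the $f$-th argument of $\Phi$ in line 4 differs from $Pf$ by

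$$
(P\pi f-Pf)+(\hat r_{\pi f}-Pr_{\pi f})+\sigma\langle a_{\pi f},Z\rangle .
$$

As $\Phi$ is Lipschitz, it suffices to bound the expected maximum absolute value of each term.

*First term.* We use the $\varepsilon$-net theorem [4]. For a class of sets with growth function $\Pi$, the probability that $n$ samples miss some member of mass above $u\ge8/n$ is at most $2\Pi(2n)2^{-un/2}$. The sets $\{f\ne f'\}$ have $\Pi(2n)\le(2n+1)^{2d}$. Integrating over $u$ gives
$$\mathbb E\max_f|P\pi f-Pf|\le Cd\log n/n.$$

*Second term.* Given $S_1$ and $S_2$, let $v=\max_gPr_g^2$. Bernstein's inequality and a union bound give

$$
\mathbb E_{S_3}\max_g|\hat r_g-Pr_g|\le C\sqrt{\frac{v\ln2N}{n}}+\frac{C\gamma\ln2N}{n}.
$$

By Lemma 4.2 and Jensen's inequality, the average of this over $S_2$ is at most $C\gamma\ln(2N)/n$.

*Third term.* A maximum of $N$ Gaussians satisfies $\sigma\,\mathbb E\max_g|\langle a_g,Z\rangle|\le3\gamma\sigma\sqrt{2\ln2N}$.

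Since $\ln2N\le Cd\log n$ and $\sigma\le C\sqrt{\log n}/n$, each bound is at most $Cd\log n\cdot\gamma/n$. $\square$

### 4.3 Recovering the Entire Population

Theorem 4.3 treats one function $\Phi$ at a time. It nevertheless yields a learner for the whole population, and this learner never has to compute $T$.

**Theorem 4.4.** *For all populations $Q,Q'$ on $Y$,*

$$
W(Q,Q')\le C\,d\log n\cdot\frac{\gamma(n)}{n}+e^n\,\|Q^{(n)}-Q'^{(n)}\|_1. \tag{5}
$$

*Given $m\ge(30|Y|)^n$ independent groups of size $n$, let $\hat\mu$ be their empirical law on $Y^n$. Let $\hat Q$ minimize $\|\hat Q^{(n)}-\hat\mu\|_1$ over populations on $Y$. Then $\mathbb E\,W(\hat Q,Q)\le Cd\log n\cdot\gamma(n)/n$.*

*Proof.* As $W\le1$, we may assume $n\ge10$. By Kantorovich–Rubinstein duality, $W(Q,Q')$ is the supremum of $\int\Phi\,d(Q-Q')$ over functions $\Phi$ that are $1$-Lipschitz for $\rho$. Since $\rho\le1$, we may take $\Phi$ with values in $[0,1]$. Such a function depends only on $(Pf)_f$, and extends to $\mathbb R^{\mathcal F}$ with the same range and Lipschitz constant.

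Apply Thm. 4.3 with $\lfloor n/5\rfloor$ in place of $n$. Replacing $\Phi(P)$ by the mean of $T$ costs the bias twice. The means of $T$ under the two populations differ by at most $e^n\|Q^{(n)}-Q'^{(n)}\|_1$. This proves (5).

The minimizer $\hat Q$ exists by compactness, and

$$
\mathbb E\|\hat Q^{(n)}-Q^{(n)}\|_1\le2\,\mathbb E\|\hat\mu-Q^{(n)}\|_1\le2\sqrt{|Y|^n/m}.
$$

The second term of (5) thus has expectation at most $2(e/\sqrt{30})^n\le1/n$. $\square$

### 4.4 The Unavoidable Accuracy Drop

We now show that the remaining error cannot be cancelled. A *witness of size $j$* consists of points $x_0,\dots,x_j$ and functions $f_1,\dots,f_j\in\mathcal F$ such that the matrix $B_{il}=f_i(x_l)-f_i(x_0)$, for $1\le i,l\le j$, is nonsingular. Its *value* is $\Delta=|\det B|^{1/j}$.

**Lemma 4.5.** *Some witness of size at most $n$ has value at least $c\gamma(n)/\log n$. Every witness of size $j$ has value at most $\gamma(j)+1$.*

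*Proof.* Subtracting $f(x_0)$ from each row of a pattern matrix changes $\gamma_2$ by at most $1$, because the subtracted matrix has rank at most one and entries in $\{0,1\}$. The second claim now follows from (3).

For the first claim, take $Y$ attaining $\gamma(n)$ and any $x_0$. Applying (3) to the shifted matrix gives a witness of value at least $c(\gamma(n)-1)/\log n$ whenever $\gamma(n)>1$. A non-constant function gives a witness of size $1$ and value $1$. The better of these suffices. $\square$

**Theorem 4.6.** *Let $Y$ be the set of points of a witness of size $j$ and value $\Delta$.*

1. *There are populations on $Y$ with $Q^{(n)}=Q'^{(n)}$ and $W(Q,Q')\ge\Delta/(8e(n+j))$.*
2. *For every learner that uses $m\le2^j$ groups, of any size, there is a population on $Y$ on which its error is at least $\Delta/(128j)$ with probability greater than $1/3$.*

*Proof.* For $\theta\in[0,1]^j$, consider the distribution

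$$
P_\theta=\delta_{x_0}+\frac1j\sum_{l=1}^j\theta_l\,(\delta_{x_l}-\delta_{x_0}).
$$

Let $Q$ be the law of $P_\theta$ for uniform $\theta$. We first show that every population $Q'$ with at most $K$ support points satisfies

$$
W(Q,Q')\ge\frac{\Delta}{8jK^{1/j}}. \tag{6}
$$

The map $\theta\mapsto(P_\theta f_i)_{i\le j}$ is affine with linear part $B/j$. For any fixed $P'$, the set $\{\theta:\rho(P_\theta,P')\le r\}$ therefore has volume at most $(2rj/\Delta)^j$. Take $r=\Delta/(2j(2K)^{1/j})$. Then at least half of the mass of $Q$ is farther than $r$ from the support of $Q'$. Hence $W(Q,Q')\ge r/2$, which implies (6).

**[Part 1]** The entries of $P_\theta^{\otimes n}$ are polynomials of degree at most $n$ in $\theta$. These polynomials form a space of dimension $K=\binom{n+j}{j}$ that contains the constants. By Carathéodory's theorem, some probability measure on at most $K$ points of the cube integrates all of them as the uniform measure does. The corresponding population $Q'$ has $Q'^{(n)}=Q^{(n)}$. Now insert $K^{1/j}\le e(n+j)/j$ into (6).

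**[Part 2]** We may reveal each group's distribution to the learner. Let $Q'$ be the empirical measure of $K=2m^2$ independent draws from $Q$. Since $K^{1/j}\le8$, inequality (6) gives $W(Q,Q')\ge\Delta/(64j)$ for every realization of $Q'$.

The $m$ groups drawn from $Q'$ use distinct indices with probability at least $3/4$. On that event, after averaging over $Q'$, they are independent draws from $Q$. The two experiments are thus within total variation distance $1/4$.

Suppose the learner had error below $\Delta/(128j)$ with probability at least $2/3$ on every population. The event $W(\hat Q,Q)<\Delta/(128j)$ would then have probability at least $2/3$ in the first experiment and at most $1/3$ in the second. This is a contradiction. $\square$

Combining the two directions gives the main result.

**Theorem 4.7.** *For every class $\mathcal F$ as in Sec. 3 and every $n\ge2$,*

$$
\frac{c}{\log n}\cdot\frac{\gamma(n)}{n}\le\omega(n)\le C\,d\log n\cdot\frac{\gamma(n)}{n}.
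$$

*In particular, (1) holds.*

*Proof.* The upper bound is (5). The lower bound is Part 1 of Thm. 4.6, applied to the witness of Lemma 4.5. Inequality (4) converts both into (1). $\square$

**(Observation)** The upper bound allows arbitrarily large domains, while the hard populations live on at most $n+1$ points. Up to the factors above, enlarging the domain beyond the size of a group makes the problem no harder in terms of $n$.

## 5 Evaluation

We evaluate Thm. 4.7 analytically, by inserting known discrepancy bounds. Table 1 lists the resulting error and the group size needed for error $\varepsilon$. For each fixed class, the method that estimates every group separately needs order $1/\varepsilon^2$ samples per group.

**Table 1.** Rates up to polylogarithmic factors in $n$, $1/\varepsilon$ and $K$, for fixed $k$ and $d$. The first four rows are two-sided.

| Class $\mathcal F$ | $\mathrm{disc}(n)$ | Error $\omega(n)$ | Group size |
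|---|---|---|---|
| Singletons, any alphabet | $1$ | $1/n$ | $1/\varepsilon$ |
| Axis-parallel boxes in $\mathbb R^k$ [12] | $\mathrm{polylog}\,n$ | $1/n$ | $1/\varepsilon$ |
| Coordinates of $\{0,1\}^K$ [18] | $\sqrt{\min(n,K)}$ | $\sqrt{\min(n,K)}/n$ | $\min(\sqrt K/\varepsilon,\,1/\varepsilon^2)$ |
| Halfspaces in $\mathbb R^k$, $k\ge2$ [1, 2] | $n^{\frac12-\frac1{2k}}$ | $n^{-\frac12-\frac1{2k}}$ | $\varepsilon^{-2k/(k+1)}$ |
| Any class of VC dimension $d$ [5] | $\le n^{\frac12-\frac1{2d}}$ | $\le n^{-\frac12-\frac1{2d}}$ | $\le\varepsilon^{-2d/(d+1)}$ |

The last row shows that every VC class admits a polynomial saving over $1/\varepsilon^2$.

The first row applies to randomized smoothing [7, 17], where each test input has a vector of class probabilities under noise. Here $d=\gamma(n)=1$. So $n$ noisy evaluations per input determine the law of this vector to within $O(\log n/n)$, in Wasserstein distance over $\ell_\infty$, for any number of classes. This statement concerns the population and does not certify individual inputs.

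Our learner uses exponentially many groups. For halfspaces, this would be necessary even if every group were infinitely large.

**Corollary 5.1.** *Let $\mathcal F$ be the halfspaces in $\mathbb R^k$, for a fixed $k\ge2$. Let $\varepsilon$ be sufficiently small, and put $s_\varepsilon=\varepsilon^{-2k/(k+1)}$.*

1. *On every finite $Y$, expected error $\varepsilon$ is attainable with $n=\tilde O(s_\varepsilon)$ and $\log m=\tilde O(s_\varepsilon)\log(2|Y|)$.*
2. *There is a set $Y$ of at most $s_\varepsilon$ points on which any learner with error at most $\varepsilon$, with probability at least $2/3$, needs both $n=\tilde\Omega(s_\varepsilon)$ and $\log m=\tilde\Omega(s_\varepsilon)$.*

*Proof.* Constants here may depend on $k$. By [1, 2], $\mathrm{disc}(n)=\Theta(n^\beta)$ with $\beta=\frac12-\frac1{2k}$. Note that $s_\varepsilon^{\beta-1}=\varepsilon$. The first claim follows from Thm. 4.4 and (4).

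For the second claim, let $s=\lfloor s_\varepsilon/\log^4(1/\varepsilon)\rfloor$. Lemma 4.5 and (4) give a witness of size $j\le s$ and value $\Delta\ge cs^\beta/\log^{3/2}s$. Since $4(1-\beta)>2$, we have $\Delta/s\ge200\varepsilon$ for small $\varepsilon$.

By Part 1 of Thm. 4.6, two populations at distance more than $2\varepsilon$ are indistinguishable from groups of size $s$. Hence $n>s$. By Part 2, $m>2^j$.

Finally, Lemma 4.5 and (4) give $\Delta\le Cj^\beta\log(2j)$. Comparing this with the lower bound on $\Delta$, and using $\beta>0$, yields $j\ge s/\mathrm{polylog}\,s$. $\square$

## 6 Conclusion

We have characterized how many samples per group are needed to learn a population of distributions on a VC class. The answer is given by the discrepancy of the class, and is always polynomially smaller than the number needed to learn one group. For halfspaces, a single learner is nearly optimal both in the group size and in the logarithm of the number of groups.

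Three matters remain open. The bounds in Thm. 4.7 differ by a factor $O(d\log^2n)$, so they do not give the sharp dependence on the VC dimension. We have not determined the optimal number of groups for every class. Finally, our results are information-theoretic, and efficient algorithms for classes of small discrepancy would be a natural next step.
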